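\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{On the fixed-parameter PAC learnability of conjunctive queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ten Cate, Funk, Jung and Lutz asked whether conjunctive queries (CQs) are PAC learnable in fixed-parameter tractable (FPT) time, which classes of CQs are, and how the running time depends on the target query. Assuming that the absence of a clique cannot be certified in non-uniform FPT time, we show that
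(i)~the class of all CQs is not FPT PAC learnable, even if hypotheses may be large and may come from any language whose evaluation problem is in NP;
(ii)~a class of CQs defined by their hypergraphs is FPT PAC learnable exactly when its submodular width is bounded;
(iii)~for arbitrary classes of connected Boolean CQs over relations of bounded arity, learnability is governed by the containment order and by a promise version of query evaluation, and some classes of unbounded treewidth are learnable in polynomial time.
For non-uniform learners with NP hypotheses we determine the optimal exponent of the running time over binary schemas up to a constant factor. This holds unconditionally and shows that, for such learners, the assumption is necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

The complexity of evaluating conjunctive queries (CQs) is well understood. Under standard assumptions, a class of Boolean CQs over relations of bounded arity can be evaluated in fixed-parameter tractable (FPT) time if and only if its cores have bounded treewidth~\cite{Grohe}. For classes defined by hypergraphs, with no bound on the arity, the dividing line is bounded submodular width~\cite{Marx,Lanzinger}.

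This paper studies the corresponding question for learning a CQ from labeled examples in the PAC model~\cite{Valiant}. Polynomial time is too much to ask: ten Cate, Funk, Jung and Lutz~\cite{CFJL} showed that, unless $\mathrm{RP}=\mathrm{NP}$, it is out of reach for every class that contains the path-shaped CQs. They therefore proposed \emph{FPT PAC learning}, in which the learner may spend time $f(q^*)\cdot\mathrm{poly}(\|E\|)$ on a sample $E$ labeled by a target query $q^*$. They observed that enumerating candidates learns all CQs in time $\|E\|^{O(|q^*|)}$, and that the same algorithm is FPT when the submodular width is bounded. Their paper ends with three questions: whether the class of all CQs is FPT PAC learnable, which classes are, and how the running time depends on the parameter. We address all three.

Our lower bounds use one assumption. Let $\gamma(\kappa)$ be the infimum of the numbers $c$ such that the $n$-vertex graphs \emph{without} a $\kappa$-clique are recognized by nondeterministic circuits of size $O(n^c)$. The \emph{nondeterministic clique hypothesis} (NCH) says that $\gamma$ is unbounded. It is related to $\mathrm{FPT}\neq\mathrm{W}[1]$ as $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$ is to $\mathrm{P}\neq\mathrm{NP}$. We know of no upper bound on $\gamma(\kappa)$ that is better than linear in $\kappa$.

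\begin{theorem}[assuming NCH]\label{thm:main}
Fix $k\geq0$ and a schema with a binary relation symbol. No class of $k$-ary CQs that includes all clique-CQs is FPT PAC learnable, even with NP hypotheses. In particular, the class of all $k$-ary CQs is not FPT PAC learnable.
\end{theorem}

The \emph{clique-CQs} are the queries
\[
\cl_v(x_1,\dots,x_k)\;=\;\exists x_{k+1}\dots x_v\bigwedge_{i\neq j}R(x_i,x_j)\qquad(v\geq k+2).
\]
Learning \emph{with NP hypotheses} means that the output may be written in any language whose evaluation problem is in NP, such as CQs, unions of CQs, or existential first-order logic.

The proof is quantitative. On targets with $v$ variables, the exponent of $\|E\|$ must be $\Omega(\gamma(v))$. Over binary schemas, non-uniform learners with NP hypotheses attain this bound (Theorem~\ref{thm:exponent}). So, for such learners, the conclusion of Theorem~\ref{thm:main} is equivalent to NCH.

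For a class $\mathcal H$ of hypergraphs, let $C_k(\mathcal H)$ consist of all $k$-ary CQs, over arbitrary relation symbols, whose hypergraph is in $\mathcal H$. Our second result confirms the role of submodular width that was anticipated in~\cite{CFJL}.

\begin{theorem}[assuming NCH]\label{thm:hyper}
Let $k\geq 0$ and let $\mathcal H$ be a decidable class of hypergraphs. Then $C_k(\mathcal H)$ is FPT PAC learnable if and only if $\mathcal H$ has bounded submodular width. The same holds for learning with NP hypotheses.
\end{theorem}

One might now expect an arbitrary class to be learnable exactly when it can be evaluated. This is false. Section~\ref{sec:example} gives a class whose evaluation problem is NP-hard and W[1]-hard but which is PAC learnable in polynomial time. What matters is how the queries of large treewidth lie in the containment order. Call a Boolean CQ \emph{$t$-wide} if its core has treewidth greater than $t$, and \emph{$t$-narrow} otherwise.

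\begin{theorem}[assuming NCH]\label{thm:order}
Let $C$ be a decidable class of connected Boolean CQs over relations of bounded arity. Suppose that, for some $t_0$, there is no dense chain of $t_0$-wide members of $C$. Then $C$ is FPT PAC learnable if and only if, for some $t$, any two inequivalent $t$-wide members of $C$ have a $t$-narrow member of $C$ between them in the containment order.
\end{theorem}

Theorem~\ref{thm:general} drops the restriction on dense chains. The criterion then also involves the complexity of a promise version of query evaluation.

The main obstacle in the lower bounds is that the learner's output cannot be evaluated. An FPT learner may return a CQ with more atoms than the examples have facts. In~\cite{CFJL} this problem is avoided by using only examples on which all CQs can be evaluated in polynomial time. That cannot work here, because on such examples enumeration is already an FPT learner.

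We use only the fact that \emph{acceptance} by a hypothesis has a short certificate. We construct two queries $q_1,q_2$ and three distributions $M_0,M_1,M_2$ such that $q_i$ is true on $M_i$ and false on $M_{i-1}$. The distributions differ only in whether certain graphs embedded in the examples contain cliques. A learner trained on $M_1$ against $M_0$ must accept most of $M_1$. A learner trained on $M_2$ against $M_1$ must reject most of $M_1$. Acceptance is therefore evidence that the embedded graphs had no cliques, and a minimax argument turns this evidence into a worst-case certificate. In particular, learning remains hard when the target is known to be one of two given queries.

\subsection{Related work}

Hardness of polynomial-time PAC learning for CQs goes back to Haussler~\cite{Haussler} and Kietz~\cite{Kietz}, and was strengthened in~\cite{CFJL}. These proofs go through the fitting problem, following Pitt and Valiant~\cite{PV}. Cohen~\cite{Cohen} proved cryptographic hardness of prediction. All these results use acyclic targets, which are FPT PAC learnable. Schapire~\cite{Schapire} showed that efficiently predictable concepts have small circuits, but his argument requires hypotheses that can be evaluated efficiently. We are not aware of an earlier lower bound for FPT PAC learning of CQs, in the sense of~\cite{CFJL}, under any assumption.

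Brand, Ganian and Simonov~\cite{BGS} develop a general theory of parameterized PAC learning. Van Bergerem, Grohe and Ritzert~\cite{BGR} prove that learning first-order queries is as hard as model checking. In both works the complexity of the hypothesis is restricted in terms of the parameter, which is not the case here. The distinction between identifying a concept and evaluating it has also been studied in quantum learning theory~\cite{GD,MMD}.

Our central lemma combines a hybrid argument with the minimax theorem. Both tools are standard; see~\cite{Impagliazzo,Drucker} for related uses. The idea that an algorithm which merely chooses between two alternatives yields small circuits comes from the theory of selective sets~\cite{Ko,HNOS}. Nondeterministic forms of fine-grained hypotheses were introduced in~\cite{Carmosino}, and Williams~\cite{Williams} gave a Merlin--Arthur protocol which implies $\gamma(\kappa)\le\kappa/2+O(1)$. The promise problem of Section~\ref{sec:order} is a left-hand side restricted promise CSP in the sense of Asimi, Barto and Dalmau~\cite{ABD}.

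\section{Preliminaries}\label{sec:prelim}

Constants hidden in $O(\cdot)$ bounds on sizes and running times may depend on the queries and on the clique size under discussion. We always say what the exponents depend on.

\subsection{Conjunctive Queries}

Instances, CQs and examples are as in~\cite{CFJL}. Thus an example for a $k$-ary CQ is a pair $e=(I,\mathbf a)$, where $\mathbf a$ is a $k$-tuple from the active domain of $I$, and $e\models q$ means $\mathbf a\in q(I)$. Relation symbols have positive arity and CQs have at least one atom. In Sections~\ref{sec:hyper} and~\ref{sec:order} there may be infinitely many relation symbols. The sizes $|q|$ and $|e|$ are encoding lengths, which include the names of symbols, so there are $2^{O(s)}$ CQs of size at most~$s$. The total size of a sample $E$ is $\|E\|$.

We identify a Boolean CQ with its canonical instance and write $I\to J$ if there is a homomorphism from $I$ to $J$. Then $I\models q$ iff $q\to I$. Disjoint union and direct product are written $I\sqcup J$ and $I\times J$. We have $q\to I\times J$ iff $q\to I$ and $q\to J$. If $q$ is connected, then $q\to I\sqcup J$ iff $q\to I$ or $q\to J$.

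We write $q'<q$ if $q'\to q$ and $q\not\to q'$, that is, if $q$ is strictly stronger than $q'$. A query $h$ is \emph{between} $q'$ and $q$ if $q'<h<q$ or $q<h<q'$. A \emph{dense chain} is a set of at least two pairwise inequivalent queries that contains a query between any two of its members. The \emph{core} of $q$ is its smallest equivalent subquery, and $w(q)$ is the treewidth of the core.

The \emph{hypergraph} of a CQ has the variables as vertices and the variable sets of the atoms as edges. Hypergraphs have no isolated vertices, and classes of hypergraphs are closed under isomorphism. Submodular width is used only through the next two theorems.

\begin{theorem}[\cite{DKV,Marx}]\label{thm:eval}
Fix $t$. Whether $e\models q$ can be decided in FPT time, with parameter $|q|$, for Boolean CQs with $w(q)\le t$, and for CQs whose hypergraph has submodular width at most $t$.
\end{theorem}

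\begin{theorem}[{Lanzinger~\cite[Section~6]{Lanzinger}}]\label{thm:lanzinger}
Let $\mathcal H$ be a recursively enumerable class of hypergraphs of unbounded submodular width. Evaluating Boolean CQs whose hypergraph is in $\mathcal H$, parameterized by the query, is $\mathrm{W}[1]$-hard.
\end{theorem}

\subsection{Computational Learning Theory}

The \emph{error} of a hypothesis $h$, for a target $q^*$ and an example distribution $D$, is the probability that $h$ and $q^*$ disagree on an example drawn from $D$.

\begin{definition}[FPT PAC learnability]\label{def:fpt}
An \emph{FPT PAC algorithm} for a class $C$ is a randomized algorithm that takes a number $s$ and a sample $E$, and for which there are a computable function $f$, a constant $c$ and a polynomial $p$ with the following properties. Whenever $E$ is labeled by some $q^*\in C$ with $|q^*|\le s$:
\begin{itemize}
\item the algorithm outputs a hypothesis within $f(s)\cdot\|E\|^c$ steps;
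\item for all $\delta,\epsilon\in(0,1)$ and all $m$, if $E$ consists of at least $p(1/\delta,1/\epsilon,s,m)$ independent draws from a distribution on examples of size at most $m$, then the hypothesis has error at most $\epsilon$ with probability at least $1-\delta$.
\end{itemize}
The class $C$ is \emph{FPT PAC learnable} if it has such an algorithm whose hypotheses belong to $C$. It is \emph{FPT PAC learnable with NP hypotheses} if it has one whose hypotheses come from a language in which ``$e\models h$'', with input $e$ and $h$, is in NP.
\end{definition}

The first notion implies the second. Supplying the bound $s$ is customary~\cite{KV} and only strengthens the lower bounds. Among our upper bounds, only the one in Section~\ref{sec:algorithm} needs it. The lower bounds also hold if the coefficients of $p$ depend arbitrarily on $s$, $\delta$ and $\epsilon$.

Our upper bounds use the following standard fact.

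\begin{proposition}[\cite{BEHW,KV}]\label{prop:occam}
An algorithm that always returns a fitting hypothesis from a set $F$, fixed independently of the sample, meets the PAC guarantee with $\epsilon^{-1}\ln(|F|/\delta)$ examples. If $F$ is infinite but has finite VC-dimension, a number of examples polynomial in $1/\epsilon$ and $1/\delta$ suffices.
\end{proposition}

Our lower bounds concern finite sets of targets and non-uniform learners. Examples of size at most $m$ are padded to a common length, and the size of a circuit includes its inputs.

\begin{definition}[Learning exponent]
Let $Q$ be a finite set of CQs. A \emph{$(Q,m,\eta)$-learner} is a randomized circuit that maps a fixed number of labeled examples of size at most $m$ to the description of a nondeterministic circuit, its hypothesis. The expected error must be at most $\eta$ for every target in $Q$ and every distribution on examples of size at most $m$. The \emph{learning exponent} $\lambda(Q)$ is the infimum of the $c\ge1$ for which there are $(Q,m,1/5)$-learners of size $O(m^c)$.
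\end{definition}

\begin{proposition}\label{prop:bounded}
If $C$ is FPT PAC learnable with NP hypotheses, then $\lambda(Q)$ is bounded as $Q$ ranges over the finite subsets of $C$.
\end{proposition}

\begin{proof}
Let $s$ be the largest size of a query in $Q$, and take $\delta=\epsilon=1/10$, so that the expected error is at most $1/5$. The sample size and the running time are polynomials in $m$ whose degrees do not depend on $Q$. Stop the algorithm at this time bound, and convert its output into a nondeterministic circuit by means of the NP verifier. This procedure has circuits of size $O(m^c)$ with $c$ independent of $Q$.
\end{proof}

\section{From Learners to Refuters}\label{sec:ladder}

Let $Y,N\subseteq\{0,1\}^n$ be disjoint sets of yes- and no-instances. A \emph{refuter} for $(Y,N)$ is a nondeterministic circuit that accepts every string in $N$ and no string in $Y$. Thus $\gamma(\kappa)$ measures the size of refuters for $\kappa$-Clique. We assume that $Y$ and $N$ are non-empty, since otherwise a trivial refuter exists. We start with a standard amplification step.

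\begin{lemma}\label{lem:amplify}
Suppose that a random nondeterministic circuit of size at most $S$ accepts each $z\in\{0,1\}^n$ with probability $\pi(z)$, and that $\pi(x)-\pi(y)\ge\alpha>0$ for all $x\in N$ and $y\in Y$. Then $(Y,N)$ has a refuter of size polynomial in $S/\alpha$.
\end{lemma}

\begin{proof}
Draw $\lceil2(n+1)/\alpha^2\rceil$ circuits independently. By Hoeffding's inequality, the fraction of them that accept a given $z$ differs from $\pi(z)$ by at least $\alpha/2$ with probability at most $2e^{-n-1}<2^{-n}$. Fix a choice for which this happens for no $z$. There is then a number $\theta$ such that every $x\in N$ is accepted by at least $\theta$ of the circuits, and every $y\in Y$ by fewer. The refuter guesses a witness for each circuit and checks that at least $\theta$ of the witnesses are valid.
\end{proof}

\begin{definition}[Ladder]
A \emph{ladder} for $(Y,N)$ with \emph{rungs} $q_1,\dots,q_\ell$ and \emph{cost} $m$ is a circuit $X$ of size at most $m$ that maps $\ell$ strings from $Y\cup N$ to an example, and has the following property. Whenever $0\le i\le\ell$, $z_1,\dots,z_i\in Y$ and $z_{i+1},\dots,z_\ell\in N$,
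\[
X(z_1,\dots,z_\ell)\models q_i\ \text{ if } i\geq1,
\qquad\text{and}\qquad
X(z_1,\dots,z_\ell)\not\models q_{i+1}\ \text{ if } i<\ell.
\]
\end{definition}

\begin{lemma}[Ladder lemma]\label{lem:ladder}
Suppose that $(Y,N)$ has a ladder with rungs $q_1,\dots,q_\ell$ and cost $m$, and that there is a $(\{q_1,\dots,q_\ell\},m,\eta)$-learner of size $T$, where $\ell(1-2\eta)\ge6/5$. Then $(Y,N)$ has a refuter of size $(m+T)^{c_0}$, for an absolute constant $c_0$.
\end{lemma}

The numerical condition holds for $\ell=2$ and $\eta=1/5$, which is the main case.

\begin{proof}
Let $r\le T$ be the number of examples that the learner takes, and put $\alpha=1/(5\ell r)$. Note that $\ell,n\le m$. For a nondeterministic circuit $B$, let $B(z)\in\{0,1\}$ indicate whether $B$ accepts $z$.

\medskip\noindent\textbf{Claim.}
There is a bound $S$, polynomial in $m+T$, such that for all distributions $\mu$ on $N$ and $\nu$ on $Y$, some nondeterministic circuit $B$ of size at most $S$ satisfies
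\[
\mathbb E_{x\sim\mu}B(x)-\mathbb E_{y\sim\nu}B(y)\ge\alpha .
\]

To prove the claim, let $M_i$, for $0\le i\le\ell$, be the distribution of
\[
X(y_1,\dots,y_i,x_{i+1},\dots,x_\ell).
\]
Here and below, all $y$'s are independent draws from $\nu$ and all $x$'s are independent draws from $\mu$. For $1\le i\le \ell$, let $D_i=\frac12M_i+\frac12M_{i-1}$. The query $q_i$ is true on $M_i$ and false on $M_{i-1}$.

Train the learner on $D_i$ with target $q_i$, and let $a_{i,j}$ be the probability that its hypothesis accepts an independent example from $M_j$. The expected error is $\frac12(1-a_{i,i})+\frac12a_{i,i-1}$, so $a_{i,i}-a_{i,i-1}\ge1-2\eta$. Summing over $i$ and regrouping gives
\[
\frac65\;\le\;\sum_{i=1}^{\ell}(a_{i,i}-a_{i,i-1})
\;=\;a_{\ell,\ell}-a_{1,0}+\sum_{i=1}^{\ell-1}(a_{i,i}-a_{i+1,i}).
\]
Since $a_{\ell,\ell}-a_{1,0}\le1$, there is an $i$ with $1\le i<\ell$ and
\begin{equation}\label{eq:drop}
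a_{i,i}-a_{i+1,i}\ge\frac1{5\ell}.
\end{equation}

Consider the following experiment on strings $z_1,\dots,z_r$. For each $j\le r$, toss a fair coin and, using fresh $x$'s and $y$'s, form one of the two labeled examples
\begin{align*}
&\bigl(X(y_1,\dots,y_i,\;z_j,\;x_{i+2},\dots,x_\ell),\ +\bigr),\\
&\bigl(X(y_1,\dots,y_{i-1},\;z_j,\;x_{i+1},\dots,x_\ell),\ -\bigr).
\end{align*}
Run the learner on these $r$ examples, draw $e$ from $M_i$, and accept if the hypothesis accepts $e$.

If the $z_j$ are drawn independently from $\mu$, the learner sees a sample from $D_i$ labeled by $q_i$. The experiment then accepts with probability $a_{i,i}$. If they are drawn from $\nu$, the learner sees a sample from $D_{i+1}$ labeled by $q_{i+1}$. The experiment then accepts with probability $a_{i+1,i}$.

Change the distributions of $z_1,\dots,z_r$ from $\mu$ to $\nu$, one at a time. By~\eqref{eq:drop}, the acceptance probability drops by at least $\alpha$ at some position $j$. By averaging, we can fix all random choices other than $z_j$ while keeping this drop. This includes the other $z$'s, the $x$'s and $y$'s, the coins, the learner's random bits and $e$.

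What remains is a function $B$ of $z_j$. It is computed by $r$ copies of $X$, the learner, and a circuit that guesses and verifies a witness that the hypothesis accepts $e$. The size of this nondeterministic circuit is polynomial in $m+T$. It does not depend on $\mu$ and $\nu$, because all draws from them are hard-wired. This proves the claim.

\medskip
Now consider the finite zero-sum game in which one player picks a nondeterministic circuit $B$ of size at most $S$, the other picks $(x,y)\in N\times Y$, and the first player receives $B(x)-B(y)$. The expected payoff against a mixed strategy of the second player depends only on its marginals $\mu$ and $\nu$. By the claim, the first player can always respond with payoff at least $\alpha$. By the minimax theorem, a single distribution on circuits has expected payoff at least $\alpha$ against every pair $(x,y)$. Lemma~\ref{lem:amplify} completes the proof.
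\end{proof}

\section{Failure of FPT PAC Learnability}\label{sec:all}

Fix $k\ge0$ and a finite schema with a binary relation symbol $R$. We view an undirected loopless graph as an instance in which $R$ is symmetric. The \emph{join} of several graphs is their disjoint union together with all edges between different parts. Its clique number is the sum of the clique numbers of the parts.

\subsection{A Ladder of Cliques}

\begin{lemma}\label{lem:cliques}
Let $\kappa,\ell\ge2$. The $\kappa$-Clique problem on $n$-vertex graphs has a ladder with rungs $q_i=\cl_{k+\ell(\kappa-1)+i}$, for $1\le i\le\ell$, whose cost is bounded by a fixed polynomial in $n$, $\kappa$ and $\ell$.
\end{lemma}

\begin{proof}
Given $G$, form the graph on $\{1,\dots,\kappa\}\times V(G)$ in which $(i,u)$ and $(j,u')$ are adjacent iff $i\ne j$ and $uu'$ is an edge of $G$. Add a disjoint $(\kappa-1)$-clique and call the result $G^+$. The clique number of $G^+$ is $\kappa$ if $G$ has a $\kappa$-clique, and $\kappa-1$ otherwise.

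Let $X(G_1,\dots,G_\ell)=(I,\mathbf a)$, where $I$ is the join of $G_1^+,\dots,G_\ell^+$ and a clique on $k$ new vertices $\mathbf a$. If exactly $i$ of the graphs $G_j$ have a $\kappa$-clique, then $I$ has clique number $k+\ell(\kappa-1)+i$, and every maximum clique contains $\mathbf a$. Hence $(I,\mathbf a)\models q_j$ iff $j\le i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:ladder} and~\ref{lem:cliques}, with $\ell=2$, give a constant $c_1$ such that
\begin{equation}\label{eq:lower}
\gamma(\kappa)\le c_1\cdot\lambda(\{\cl_{k+2\kappa-1},\cl_{k+2\kappa}\})\qquad\text{for all }\kappa\ge2.
\end{equation}
If a class that includes the clique-CQs were FPT PAC learnable with NP hypotheses, the right-hand side would be bounded by Proposition~\ref{prop:bounded}. This contradicts NCH.
\end{proof}

The same ladder gives a result about polynomial-time learning, under a weaker assumption. Unlike the lower bound of~\cite{CFJL}, it does not require the hypotheses to be CQs.

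\begin{corollary}[assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$]
No class of $k$-ary CQs that includes all clique-CQs is PAC learnable with NP hypotheses in polynomial time and with polynomial sample size.
\end{corollary}

\begin{proof}
For $\kappa\le n$ and $\ell=2$, the sizes of the rungs, the cost of the ladder, and hence the size of the learner would be bounded by a single polynomial in $n$. Lemma~\ref{lem:ladder} would place Clique in coNP/poly.
\end{proof}

\begin{remark}
Both results extend to weak learners whose expected error is at most a constant $\eta<1/2$. It suffices to take $\ell\ge 6/(5-10\eta)$.
\end{remark}

\subsection{The Exponent of the Running Time}

Let $Q_v$ be the set of $k$-ary CQs over the fixed schema with at most $v$ variables. It is finite up to renaming variables and repeating atoms. The next theorem uses no assumption.

\begin{theorem}\label{thm:exponent}
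We have $\lambda(Q_v)=\Omega(\gamma(v))$. If all relation symbols have arity at most two, then $\lambda(Q_v)=\Theta(\gamma(v))$. The implied constants do not depend on $v$.
\end{theorem}

\begin{proof}
For $\kappa\ge2$ we have $\gamma(\kappa)\ge2$, since inputs count towards circuit size. Adding a universal vertex shows that $\gamma$ is non-decreasing. Moreover, $\gamma(2\kappa)\le2\gamma(\kappa)$. To see this, take the graph on pairs of vertices of $G$ in which two pairs are adjacent if together they form a $4$-clique. It has $n^2$ vertices, is computed by a circuit of size $O(n^4)$, and has a $\kappa$-clique iff $G$ has a $2\kappa$-clique.

For large $v$, put $\kappa=\lfloor(v-k)/2\rfloor$, so that $v\le4\kappa$. By~\eqref{eq:lower},
\[
\gamma(v)\le4\gamma(\kappa)\le4c_1\lambda(Q_v).
\]

For the upper bound we use the standard reduction from CQ evaluation to Clique~\cite{PY}. Let $q\in Q_v$, padded with unused variables so that it has exactly $v$, and let $e=(I,\mathbf a)$ have size at most $m$. Form the graph on pairs $(x,b)$ of a variable and a value of $I$. Join $(x,b)$ and $(x',b')$ if $x\ne x'$ and the assignment $x\mapsto b$, $x'\mapsto b'$ agrees with $\mathbf a$ and satisfies all atoms over $\{x,x'\}$. This graph has at most $vm$ vertices, and it has a $v$-clique iff $e\models q$. So both $e\models q$ and $e\not\models q$ have nondeterministic circuits of size $O(m^{\gamma(v)+c_2})$, for an absolute constant $c_2$.

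Fix an order on $Q_v$. The learner takes a sample $E$ of the size given by Proposition~\ref{prop:occam}, which does not depend on $m$. It outputs the following nondeterministic circuit, with $E$ hard-wired. On input $e$, guess and verify the truth value of every $q\in Q_v$ on every example of $E$, select the first $q$ that fits $E$, and verify $e\models q$. This hypothesis computes the first fitting query. The learner only has to copy $E$ into a fixed template. Hence $\lambda(Q_v)\le\gamma(v)+c_2+1$.
\end{proof}

\begin{remark}
Suppose that a PAC algorithm with polynomial sample size runs in time $f(s)\cdot\|E\|^{g(v)}$ on targets with at most $v$ variables, where $g\ge1$. The proof of Proposition~\ref{prop:bounded} gives $\lambda(Q_v)=O(g(v))$, and so $g(v)=\Omega(\gamma(v))$. Enumerating CQs by their number of variables achieves $g(v)=O(v)$. If $\gamma$ grows linearly, enumeration is therefore optimal up to a constant factor in the exponent.
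\end{remark}

\section{Classes Defined by Hypergraphs}\label{sec:hyper}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
The upper bound is the observation from~\cite{CFJL}. If $\mathcal H$ has bounded submodular width, enumerate $C_k(\mathcal H)$ by size and return the first query that fits. By Theorem~\ref{thm:eval} and Proposition~\ref{prop:occam}, this is an FPT PAC algorithm.

Conversely, suppose that $C_k(\mathcal H)$ is FPT PAC learnable with NP hypotheses and that $\mathcal H$ has unbounded submodular width. We may discard the hypergraphs with fewer than $k$ vertices. For $H\in\mathcal H$, let $q_H(x_1,\dots,x_k)$ have one atom for each edge of $H$, each with its own relation symbol, where $x_1,\dots,x_k$ are distinct vertices. Let $q_1,q_2\in C_k(\mathcal H)$ be two copies of $q_H$ over disjoint sets of relation symbols.

We construct a ladder with rungs $q_1,q_2$ for the evaluation problem of $q_H$. Given examples $(I_1,\mathbf a_1)$ and $(I_2,\mathbf a_2)$, let $J_j$ be the product of $I_j$ with the canonical instance of $q_H$, written with the relation symbols of $q_j$. In $J_j$, rename the value $(a_{j,i},x_i)$ to a new value $b_i$, for each $i\le k$. Output $(J,\mathbf b)$, where
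\[
J=J_1\cup J_2\cup\{P(b_1),\dots,P(b_k)\}
\]
and $P$ is a new symbol, which keeps $\mathbf b$ in the active domain. The query $q_j$ sees only the facts of $J_j$. Therefore $(J,\mathbf b)\models q_j$ iff $(I_j,\mathbf a_j)\models q_H$, and we have a ladder. Its cost is a polynomial whose degree does not depend on $H$.

By Proposition~\ref{prop:bounded} and Lemma~\ref{lem:ladder}, there is a $c$ such that, for all $H\in\mathcal H$, evaluating $q_H$ on examples of size $n$ has refuters of size $O(n^c)$. Evaluating an arbitrary Boolean CQ with hypergraph $H$ reduces to evaluating $\exists x_1\dots x_k\,q_H$: for each edge, list the assignments that satisfy all atoms with that variable set. To refute the latter query, refute $q_H$ on all $k$-tuples of values. As $k$ is fixed, the exponent remains independent of $H$.

Now take the reduction from Clique given by Theorem~\ref{thm:lanzinger}. For fixed $\kappa$, it runs in time $O(n^a)$ with $a$ independent of $\kappa$, and the evaluation instances it produces involve only finitely many hypergraphs. Positive answers to these instances are certified by homomorphisms, and negative answers by the refuters above. So $\kappa$-Clique has refuters of polynomial size whose degree is independent of $\kappa$. This contradicts NCH.
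\end{proof}

\section{Arbitrary Classes of Connected CQs}\label{sec:order}

All queries in this section are Boolean.

\subsection{A Learnable Class of Unbounded Treewidth}\label{sec:example}

Let $R$ and $S$ be binary. For $i\ge1$, consider the connected CQs
\[
d_i=\bigwedge_{0\le j<i}R(x_j,x_{j+1})\wedge\bigwedge_{0\le j\le i}S(x_j,x_j),
\qquad
u_i=d_i\wedge\bigwedge_{1\le j\le i}R(x_i,y_j)\wedge\bigwedge_{\substack{1\le j,j'\le i\\ j\ne j'}}S(y_j,y_{j'}),
\]
in which all variables are existentially quantified. Mapping every $y_j$ to $x_{i+1}$ shows $u_i\to d_{i+1}$. The query $d_i$ has no $R$-path of length $i+1$, and in $u_i$ no such path ends in an $S$-loop. Hence
\[
d_1<u_1<d_2<u_2<\cdots.
\]

\begin{proposition}\label{prop:example}
The class $C_0=\{d_i,u_i\mid i\ge1\}$ has cores of unbounded treewidth, and its evaluation problem is NP-hard and $\mathrm W[1]$-hard. Nevertheless, it is PAC learnable in polynomial time, with hypotheses from $C_0$ and a sample size that depends only on $\delta$ and $\epsilon$.
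\end{proposition}

\begin{proof}
An endomorphism of $u_i$ preserves $R$-paths of length $i+1$. So it fixes the $x_j$, and it permutes the $y_j$, which form a loopless clique. Thus $u_i$ is a core and $w(u_i)\ge i$. If the clique on the $y_j$ is replaced by a graph $G$, with an $R$-edge from $x_i$ to each vertex, the resulting instance satisfies $u_i$ iff $G$ has an $i$-clique. This gives the hardness claims.

A chain has VC-dimension at most one, so it suffices to find a fitting member of $C_0$ in polynomial time. Let $n\ge1$ bound the number of values in each example. An example that satisfies $d_n$ contains an $R$-cycle of values with $S$-loops, and so it satisfies all of $C_0$. Hence no negative example satisfies $d_n$. If all positive examples do, output $d_n$.

Otherwise, let $i<n$ be largest such that all positive examples satisfy $d_i$. The target is $u_i$ or a weaker member of $C_0$. If it is weaker, then $d_i$ fits. So output $d_i$ if it fits, and output $u_i$ if it does not. Only the queries $d_j$ were evaluated, and this takes polynomial time.
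\end{proof}

This algorithm relies on the fact that the wide queries of $C_0$ can be told apart without being evaluated. The next definition captures this in general.

\begin{definition}
A class $C$ is \emph{$t$-separated} if any two inequivalent $t$-wide members of $C$ have a member of $C$ between them. The promise problem $\Gap(C,t)$ takes $t$-wide queries $q'<q$ from $C$ and an instance $I$, with parameter $|q'|+|q|$. The answer must be yes if $I\models q$, and no if $I\not\models q'$.
\end{definition}

In a $t$-separated class, the $t$-wide members are linearly ordered up to equivalence.

\begin{theorem}\label{thm:general}
Let $C$ be a decidable class of connected Boolean CQs over relations of bounded arity.
\begin{enumerate}
\item If, for some $t$, the class $C$ is $t$-separated and $\Gap(C,t)$ is solvable in FPT time, then $C$ is FPT PAC learnable.
\item Assume NCH. If $C$ is FPT PAC learnable, then there are $t$ and $c$ such that $C$ is $t$-separated and, for each fixed pair of queries, $\Gap(C,t)$ has refuters of size $O(n^c)$ on instances of size $n$.
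\end{enumerate}
\end{theorem}

\subsection{The Learning Algorithm}\label{sec:algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}(1)]
Given $s$ and $E$, list the members of $C$ of size at most $s$. If a $t$-narrow one fits $E$, output it. This can be tested in FPT time by Theorem~\ref{thm:eval}.

Otherwise the target is $t$-wide. Let $q_1<\dots<q_r$ represent the $t$-wide queries on the list, so that the target is equivalent to some $q_j$. For each $i<r$, search through $C$ for a query $h_i$ with $q_i<h_i<q_{i+1}$. The search terminates, and its duration depends only on $s$. There are FPT tests $U_i$ and $V_i$ such that, for all instances $I$,
\[
I\models q_{i+1}\ \Rightarrow\ V_i\text{ accepts }I\ \Rightarrow\ I\models h_i\ \Rightarrow\ U_i\text{ accepts }I\ \Rightarrow\ I\models q_i .
\]
If $h_i$ is $t$-narrow, both tests simply evaluate $h_i$. Otherwise they run the algorithm for $\Gap(C,t)$ on the pairs $q_i<h_i$ and $h_i<q_{i+1}$, respectively.

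Let $i<r$ be least such that $U_i$ rejects all negative examples, and let $i=r$ if there is no such index. For every $i'<i$, some negative example satisfies $q_{i'}$. Hence $j\ge i$. If $i<r$ and $V_i$ accepts all positive examples, then $h_i$ fits $E$, and we output it. Otherwise, either $i=r$ or some positive example fails $q_{i+1}$. In both cases $j=i$, and we output $q_i$.

The output always fits $E$ and belongs to a set of $2^{O(s)}$ queries that depends only on $s$. So Proposition~\ref{prop:occam} applies.
\end{proof}

\subsection{The Lower Bound}

We use two known results. The first is the reduction in~\cite[Section~4]{Grohe}, applied to the core of $q$ and combined with the Excluded Grid Theorem.

\begin{theorem}[Grohe~\cite{Grohe}]\label{thm:grohe}
For every $\rho$ there is a constant $a$, and for every $\kappa\ge2$ there is a number $t(\kappa)$, such that the following holds. Let $q$ be a connected $t(\kappa)$-wide CQ over relations of arity at most $\rho$. From an $n$-vertex graph $G$ one can compute in time $O(n^a)$ an instance $I_q(G)$ such that $I_q(G)\to q$, and such that $q\to I_q(G)$ iff $G$ has a $\kappa$-clique.
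\end{theorem}

The second is the existence of restricted dualities. It holds for all classes of structures whose Gaifman graphs have bounded expansion, and in particular for bounded treewidth.

\begin{theorem}[Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{NO08,NO14}]\label{thm:dual}
Fix a finite schema, a number $t$ and a connected CQ $q$. There is a finite instance $B$ such that $q\not\to B$, and such that $J\to B$ for every instance $J$ of treewidth at most $t$ with $q\not\to J$.
\end{theorem}

\begin{lemma}\label{lem:incomparable}
For every $\rho$ there is a constant $c_\rho$ with the following property. If $q_1,q_2$ are connected $t(\kappa)$-wide CQs over relations of arity at most $\rho$, and neither maps homomorphically to the other, then $\gamma(\kappa)\le c_\rho\cdot\lambda(\{q_1,q_2\})$.
\end{lemma}

\begin{proof}
Put $X(G_1,G_2)=I_{q_1}(G_1)\sqcup I_{q_2}(G_2)$. As $q_1$ is connected, a homomorphism from $q_1$ to this instance has its image in one of the two parts. It cannot be the second part, which maps to $q_2$. The same argument applies to $q_2$. So $X(G_1,G_2)\models q_i$ iff $G_i$ has a $\kappa$-clique. Thus $X$ is a ladder for $\kappa$-Clique, and the degree of its cost depends only on $\rho$. Apply Lemma~\ref{lem:ladder}.
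\end{proof}

\begin{example}
For $t\ge3$, number the vertices of the $t\times t$ grid along a Hamiltonian path, and direct each edge towards its larger end. Choose two edges outside the path, and let $q_1$ and $q_2$ result from deleting one or the other. In both queries, the path is the only directed walk of length $t^2-1$, so the identity is the only candidate for a homomorphism between them or for an endomorphism. They are therefore incomparable cores of treewidth at least $t-1$. Assuming NCH, no class that includes all planar CQs of degree at most four, over a single binary relation, is FPT PAC learnable with NP hypotheses.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:general}(2)]
Let $A$ be an FPT PAC algorithm for $C$ with hypotheses in $C$, and let $\rho$ bound the arities. Take $\kappa\ge2$ and $t=t(\kappa)$. We show that the failure of either Claim~1 or Claim~2 bounds $\gamma(\kappa)$ by a constant that depends only on $A$ and $\rho$. By NCH, we can then choose $\kappa$ so that both claims hold.

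\medskip\noindent\textbf{Claim 1.} Any two $t$-wide members of $C$ are comparable.

\medskip
If this fails, Lemma~\ref{lem:incomparable} and Proposition~\ref{prop:bounded} give the bound on $\gamma(\kappa)$. From now on we assume Claim~1.

\medskip\noindent\textbf{Claim 2.} If $q'<q$ are $t$-wide members of $C$, then some member of $C$ is between them.

\medskip
Suppose that no member is. Apply Theorem~\ref{thm:dual} to $q'$, $t$ and the relation symbols of $q$, which include those of $q'$. Let $B$ be the resulting instance. For a graph $G$, put
\[
e^+=I_q(G)\sqcup q',\qquad e^-=I_{q'}(G)\sqcup B .
\]
Run $A$ with $s=\max(|q|,|q'|)$ on a sample drawn uniformly from $\{(e^+,+),(e^-,-)\}$, of the size required for $\delta=\epsilon=1/10$. Accept if its output $h$ satisfies $h\to q'\sqcup B$. If $q$ or $q'$ fits the two labeled examples, then with probability at least $9/10$ so does $h$, since a mistake on either example costs error $1/2$.

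Suppose that $G$ has a $\kappa$-clique. Then $q\to e^+$, and $e^-$ is homomorphically equivalent to $q'\sqcup B$. We have $q\not\to q'$. We also have $q\not\to B$, because $q'\to q$. Since $q$ is connected, it fits the examples. Every fitting $h$ satisfies $h\not\to q'\sqcup B$, so we accept with probability at most $1/10$.

Suppose that $G$ has no $\kappa$-clique. Then $q'$ fits the examples. Let $h\in C$ be any fitting query. We have $h\to e^+\to q$ and $q\not\to e^+$, so $h<q$. Hence $q'<h$ does not hold. This leaves two cases: either $h\to q'$, or $h$ and $q'$ are incomparable. In the second case, $h$ is $t$-narrow by Claim~1. It uses only symbols of $q$, and $q'\not\to h$. So Theorem~\ref{thm:dual}, applied to the core of $h$, gives $h\to B$. In both cases $h\to q'\sqcup B$, and we accept with probability at least $9/10$.

For each choice of the random bits, this test is a nondeterministic circuit in $G$, which guesses the homomorphism. Its size is polynomial, with a degree that depends only on $A$ and $\rho$. Lemma~\ref{lem:amplify} gives the bound on $\gamma(\kappa)$.

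\medskip
Claims~1 and~2 say that $C$ is $t$-separated. It remains to construct the refuters. Let $q'<q$ be members of $C$. Among the instances of size at most $n$, let $Y$ consist of those that satisfy $q$, and $N$ of those that fail $q'$. Put
\[
X(I_1,I_2)=(I_1\times q')\sqcup I_2 .
\]
If $I_1,I_2\in N$, then $q'$ maps to neither part. If $I_1\in Y$ and $I_2\in N$, then $q'$ maps to the first part and $q$ maps to neither. If $I_2\in Y$, then $q$ maps to the second part. As both queries are connected, $X$ is a ladder for $(Y,N)$ with rungs $q',q$. Proposition~\ref{prop:bounded} and Lemma~\ref{lem:ladder} give refuters of size $O(n^c)$, with $c$ independent of the pair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Suppose that any two inequivalent $t$-wide members of $C$ have a $t$-narrow member between them. Then $C$ is $t$-separated, and $\Gap(C,t)$ is solved in FPT time by finding such a member and evaluating it. By Theorem~\ref{thm:general}(1), $C$ is FPT PAC learnable.

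Conversely, let $C$ be FPT PAC learnable. By Theorem~\ref{thm:general}(2) it is $t$-separated for some $t$. This property persists when $t$ grows, so we may assume $t\ge t_0$. Any two inequivalent $t$-wide members are comparable, say $q'<q$. If no $t$-narrow member lay between them, then $q'$, $q$ and the members between them would form, up to equivalence, a dense chain of $t_0$-wide queries. This was excluded.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:order}, the subclass $\{u_i\mid i\ge1\}$ of $C_0$ is not FPT PAC learnable, assuming NCH. So $C_0$ is learnable in polynomial time although it lies between two classes that are not even FPT PAC learnable.
\end{remark}

\begin{remark}
Being $t$-separated does not suffice on its own. The circular cliques form a dense chain~\cite{BH}, but they include all cliques, so Theorem~\ref{thm:main} applies to them.

Connectedness cannot be dropped from Theorem~\ref{thm:general}(2). Close $C_0$ under conjunction with the sentences $\exists x\,P(x)$ and $\exists x\,P'(x)$. The resulting class has incomparable members of arbitrarily large treewidth, and its VC-dimension is finite. A fitting query is found by keeping those of the two sentences that hold in all positive examples, discarding the negative examples that they exclude, and running the algorithm for $C_0$ on the rest.
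\end{remark}

\begin{remark}\label{rem:small}
Suppose that, for $\delta=\epsilon=1/10$, the size of the learner's hypotheses is bounded by a function of $s$, as it is for enumeration. The final test in Lemma~\ref{lem:ladder} and in Claim~2 evaluates the hypothesis on a fixed example, so it can be replaced by a table lookup. All refuters then become deterministic. For such learners, Theorems~\ref{thm:main}--\ref{thm:order} need only the non-uniform version of $\mathrm{FPT}\ne\mathrm W[1]$, and the two parts of Theorem~\ref{thm:general} match up to uniformity.
\end{remark}

\section{Conclusion}

Assuming NCH, fixed-parameter running time does not make all CQs PAC learnable, whichever NP language the hypotheses come from. For classes defined by hypergraphs, the boundary is bounded submodular width, as it is for evaluation. For arbitrary classes, learning can be strictly easier than evaluation. Among connected Boolean CQs over relations of bounded arity, this happens only when the queries of large treewidth form a chain.

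Three questions remain open. First, NCH is necessary for our lower bound when learners are non-uniform and use NP hypotheses, but we do not know whether the non-uniform version of $\mathrm{FPT}\neq\mathrm W[1]$ suffices when the hypotheses are CQs of unrestricted size. Second, for classes with dense chains of wide queries, Theorem~\ref{thm:general} leaves a gap between algorithms and refuters for $\Gap(C,t)$, and it gives no purely structural criterion. Third, we have not classified arbitrary classes of disconnected or non-Boolean CQs.

\end{document}
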